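# HIGH DIMENSIONAL ROBUST CLASSIFICATION: THE OPTIMAL PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how far the clustering phase transition of large dimensional elliptical mixtures can be pushed. For any number of classes and general radial laws, we find the best kernel among those that weight the data according to their norms. For two symmetric classes and a fixed radial law made of a density and of atoms, we obtain the exact information-theoretic threshold, and a kernel that reaches it without knowing that law. Each atom adds a term to the condition known to be optimal under Gaussian heteroscedastic noise. If the atoms are heavy enough, the phase transition disappears.

**Index Terms**— Random matrix theory; robust statistics; classification; information-theoretic limits.

## 1. INTRODUCTION

Spectral clustering recovers the classes of $x_1,\dots,x_n\in\mathbb R^p$ from a few dominant eigenvectors of a kernel matrix [1]. When $p/n\to c$, these eigenvectors are informative only if the class means are separated beyond a threshold, which random matrix theory locates for Gaussian mixtures [2].

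To account for impulsive noise, Couillet [3] studied the model $x_i=\mu_a+\sqrt{\tau_i}w_i$, with $w_i$ uniform on a sphere and $\tau_i$ of law $\mathcal T$. He gave the phase transition of kernels built on Maronna's estimator of scatter, and asked whether this is the best way to process such noise. The sharpest answers available come from heteroscedastic principal component analysis. For a signal of strength $\ell$ and finitely many known noise levels, optimally weighted data yield an informative eigenvector when $\ell^2\int t^{-2}\mathcal T(dt)>c$ [4]. This condition is the information-theoretic limit in rank-one models with Gaussian noise [5, 6].

We show that it is not in general the limit in the model of [3], and we find the true one. Take two balanced classes with means $\pm\mu$, let $\ell=\|\mu\|^2$, and let $\mathcal T$ have no singular continuous part. Then classification is possible, by a spectral method, if
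$$\ell^2\int\frac{\mathcal T(dt)}{t^2}+\sum_{t}\mathcal T(\{t\})\Big(2+\frac{4\ell}{t}\Big)>c,\tag{1}$$
and impossible by any method under the reverse strict inequality. For $k$ classes and radial laws that may depend on $p$, we find the best threshold that weights based on the norms can reach.

The intuition lies in the identity
$$\|x_i\|^2=p\tau_i+2\sqrt{\tau_i}\,\mu_a^{\mathsf T}w_i+\|\mu_a\|^2.\tag{2}$$
The weights of [3, 4] retain only the first term. But if the law of $p\tau_i$ has structure at unit scale, the norm also measures the projection of $x_i$ on its class mean, as the response does in phase retrieval.

We accordingly borrow from that field. Theorem 2 adapts the spectral analyses of [7, 8, 9] (see [10] for Gaussian mixtures). The form of the weights (6) is due to [8], and its extension to several directions to [9]. The constant $2$ in (1) is the real phase retrieval threshold of [8]. Treating the norm as a response and expanding in spherical harmonics appears in [11] for single-index models. A gain over the Gaussian threshold is known for noise with independent entries [12]. Our converses use the second moment [13] and low-degree [14] methods.

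All proofs are given in Section 5.

## 2. MODEL AND PRELIMINARY RESULTS

Let $X=[x_1,\dots,x_n]$ have i.i.d. columns
$$x_i=\mu_{a_i}+\sqrt{\tau_i}\,w_i .$$
Here $\mathbb P(a_i=a)=\pi_a>0$ for $a=1,\dots,k$, $\tau_i\sim\mathcal T_p$, $w_i$ is uniform on $\sqrt p\,\mathcal S^{p-1}$, and the three are independent. The scatter matrix is the identity, as in the formulas of [3]; a known scatter matrix is removed by whitening.

Write $\mu_a=Um_a$, where the columns of $U\in\mathbb R^{p\times k_0}$ are an orthonormal basis of the span of the means. Let $\ell_1\ge\dots\ge\ell_{k_0}>0$ be the eigenvalues of $L=\sum_a\pi_am_am_a^{\mathsf T}$.

**Assumption 1** *The $\pi_a$ and $m_a$ are fixed, $p/n\to c\in(0,\infty)$, $\mathcal T_p$ converges weakly to a law $\mathcal T$ on $(0,\infty)$, and $\int t^{-2}\mathcal T_p(dt)\to\int t^{-2}\mathcal T(dt)<\infty$.*

This is assumed throughout. It places no condition on the upper tail, and Remark 2 treats $\int t^{-2}\mathcal T(dt)=\infty$. Explicit formulas hold under a second assumption, in which, as in [3], the radial law does not depend on $p$.

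**Assumption 2** *$\mathcal T_p=\mathcal T$ has no singular continuous part. If it has atoms, then $\|\mu_a\|^2=\eta$ for all $a$.*

Set $r_i=\|x_i\|^2$, $\bar x_i=\sqrt{p/r_i}\,x_i$ and $z_i=U^{\mathsf T}\bar x_i$. Define
$$B_p(r)=\mathbb E[z_1z_1^{\mathsf T}-I\mid r_1=r],\qquad \mathcal J_p=\max_{\|\mathbf v\|=1}\mathbb E\big[(\mathbf v^{\mathsf T}B_p(r_1)\mathbf v)^2\big].$$

**Theorem 1 (Information in the Norms)** *(i) $\liminf\mathcal J_p\ge\ell_1^2\int t^{-2}\mathcal T(dt)$.*

*(ii) Under Assumption 2, let*
$$h_i=\begin{cases}\eta^{-1}\big[(\sqrt{\eta/\tau_i}+\mu_{a_i}^{\mathsf T}w_i/\sqrt\eta)^2-1\big]&\text{if }\tau_i\text{ is an atom of }\mathcal T,\\ 1/\tau_i&\text{otherwise.}\end{cases}$$
*Then $B_p(r_1)-h_1L\to0$ in $L^2$, and $\mathcal J_p\to\ell_1^2\mathcal I$, where*
$$\mathcal I=\lim\mathbb Eh_1^2=\int\frac{\mathcal T(dt)}{t^2}+\sum_t\mathcal T(\{t\})\Big(\frac2{\eta^2}+\frac4{\eta t}\Big).$$

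We study
$$\hat C=\frac1n\sum_{i=1}^nf_i\bar x_i\bar x_i^{\mathsf T}=\frac1nXDX^{\mathsf T},\qquad D=\operatorname{diag}(pf_i/r_i),$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenvectors $\mathbf e_j$. For $D\succeq0$, its nonzero eigenvalues are those of the kernel $\frac1nD^{1/2}X^{\mathsf T}XD^{1/2}$ of [3]. Here the $f_i$ are uniformly bounded measurable functions of $(r_1,\dots,r_n)$, of either sign, and no continuity is required.

Suppose that the empirical law of $(a_i,z_i,f_i)$ converges in probability to the law of a triple $(a,z,f)$ with $\bar f=\operatorname{ess\,sup}f>0$. Necessarily $(a,z)$ is distributed as $(a,m_a/\sqrt\tau+\xi)$, with $a$, $\tau\sim\mathcal T$ and $\xi\sim\mathcal N(0,I)$ independent. For $\omega>\bar f$, put
$$\chi_\omega=\frac f{\omega-f},\qquad\Lambda(\omega)=\omega(c+\mathbb E\chi_\omega),\qquad\Gamma(\omega)=\mathbb E[\chi_\omega(zz^{\mathsf T}-I)].$$
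The derivative $\Lambda'=c-\mathbb E\chi_\omega^2$ is strictly increasing. Let
$$\omega_+=\inf\{\omega>\bar f:\mathbb E\chi_\omega^2<c\},\qquad\lambda_+=\inf_{\omega>\bar f}\Lambda(\omega).$$
We call the weights *admissible* if moreover $\max_if_i\le\omega_++o_p(1)$. This rules out spurious eigenvalues caused by a few oversized weights.

## 3. MAIN RESULTS

We first describe the spectrum for arbitrary weights. Let $\gamma_1(\omega)\ge\dots\ge\gamma_{k_0}(\omega)$ be the eigenvalues of $\Gamma(\omega)$. Random quantities converge in probability.

**Theorem 2 (Isolated Eigenvalues and Eigenvectors)** *Take admissible weights and fix $j$. The equation $\gamma_j(\omega)=c$ has at most one solution $\omega_j>\omega_+$. If it has one, $\lambda_j\to\Lambda(\omega_j)>\lambda_+$, and we call $\lambda_j$ isolated. Otherwise, or if $j>k_0$, $\lambda_j\to\lambda_+$.*

*Suppose that $c$ is a simple eigenvalue of $\Gamma(\omega_j)$, with unit eigenvector $\mathbf v$, and write $\chi=\chi_{\omega_j}$. For a suitable sign of $\mathbf e_j$, the empirical law of $(a_i,\bar x_i^{\mathsf T}\mathbf e_j)$ converges to the law of*
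$$\Big(a,\ (1+\chi)\frac{\mathbf v^{\mathsf T}z+\sigma g_0}{\sqrt{1+\sigma^2}}\Big),\qquad\sigma^2=\frac{\mathbb E[\chi^2(\mathbf v^{\mathsf T}z)^2]}{c-\mathbb E\chi^2},\tag{3}$$
*where $g_0\sim\mathcal N(0,1)$ is independent of $(a,z,f)$.*

If $f$ is a function of $\tau$, then $\Gamma(\omega)=\mathbb E[\chi_\omega/\tau]L$. The limiting Maronna weights are of this form, and the change of variable $\omega=-1/(cm)$ then gives the equation of [3, Theorem 2].

To do better without knowing $\mathcal T$, we estimate $h_i$. Let $\hat\tau_i=r_i/p$ and $\mathcal N_i=\{j:|r_j-r_i|\le\log n\}$. If $|\mathcal N_i|<\sqrt n$, set $\hat h_i=1/\hat\tau_i$. Otherwise let $\bar r_i$ be the median of $(r_j)_{j\in\mathcal N_i}$, let $\hat s_i$ be their interquartile range divided by that of $\mathcal N(0,1)$, and set
$$\hat h_i=\frac1{\hat\tau_i}+\frac{4(r_i-\bar r_i)}{\hat s_i^2}+4\hat\tau_i\frac{(r_i-\bar r_i)^2-\hat s_i^2}{\hat s_i^4}.\tag{4}$$
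With a superscript $H$ denoting clipping to $[-H,H]$, the proposed weights are
$$f_i=1-\frac1{\max(1+\hat\kappa\hat h_i^H,\,1/H)},\qquad\hat\kappa=\Big(\frac p{\sum_j(\hat h_j^H)^2}\Big)^{1/2}.\tag{5}$$

**Theorem 3 (Optimal Clustering Phase Transition)**

*(i) If $\limsup\mathcal J_p<c$, then for all admissible weights no eigenvalue is isolated, and $U^{\mathsf T}\mathbf e_j\to0$ for each fixed $j$.*

*(ii) If $\liminf\mathcal J_p>c$, let $\mathbf v_p$ attain $\mathcal J_p$ and take*
$$f_i=\frac{\kappa\beta_i}{1+\kappa\beta_i},\qquad\beta_i=\mathbf v_p^{\mathsf T}B_p(r_i)\mathbf v_p,\qquad\kappa=\sqrt{c/\mathcal J_p}.\tag{6}$$
*Every subsequence has a further subsequence along which these weights are admissible, $\lambda_1$ is isolated, and $\|U^{\mathsf T}\mathbf e_1\|$ stays away from zero.*

*(iii) Under Assumption 2, admissible weights give at most $\#\{j:\ell_j^2\mathcal I>c\}$ isolated eigenvalues. If this number is positive, the weights (5) attain it for every sufficiently large $H$.*

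**Remark 1 (Comparison with earlier weights)** The limiting Maronna weights $f$ increase with $\tau$. Chebyshev's association inequality then gives $\mathbb E[\chi_\omega/\tau]<\sqrt c\,\mathbb E\tau^{-1}$ for $\omega>\omega_+$, so they require $\ell_j^2(\mathbb E\tau^{-1})^2>c$. The weights of [4] require $\ell_j^2\mathbb E\tau^{-2}>c$. Now
$$(\mathbb E\tau^{-1})^2\le\mathbb E\tau^{-2}\le\mathcal I.$$
The first inequality is strict unless $\mathcal T$ is a point mass, and the second is strict whenever $\mathcal T$ has an atom. Under Assumption 2, the weights (5) thus always improve strictly on those of [3].

We now compare with arbitrary procedures. In the *symmetric model*, the labels $y_i=\pm1$ are equiprobable and the means are $\pm\sqrt\ell\,\theta$, with $\theta$ uniform on $\mathcal S^{p-1}$. The error of $\hat y\in\{\pm1\}^n$ is $\frac12(1-|\hat y^{\mathsf T}y|/n)$.

**Theorem 4 (Exact Classification Threshold)** *Consider the symmetric model under Assumption 2, and let $\mathcal J=\ell^2\mathcal I$ be the left side of (1).*

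*(i) If $\mathcal J>c$, take the weights (5) with $H$ large. With $\sigma$ given by (3), the error of $\hat y_i=\operatorname{sign}(x_i^{\mathsf T}\mathbf e_1)$ converges to*
$$\int\bar\Phi\Big(\sqrt{\frac{\ell}{(1+\sigma^2)t}}\Big)\mathcal T(dt)<\frac12,$$
*where $\bar\Phi$ is the standard Gaussian tail function.*

*(ii) If $\mathcal J<c$, the error of every estimator converges to $1/2$, even if $\ell$ and $\mathcal T$ are known.*

In particular, if the atoms have total mass at least $c/2$, every $\ell>0$ allows classification. For $\mathcal T=\delta_1$, the usual condition $\ell^2>c$ becomes $\ell^2+4\ell+2>c$.

For general radial laws, we show that low-degree polynomials cannot reliably detect the classes below the threshold of Theorem 3. Let $\mathbb Q$ be the one-class model in which the $r_i$ keep their law and the $\bar x_i$ are i.i.d. uniform and independent of them.

**Theorem 5 (Low-Degree Optimality)** *In the symmetric model, suppose that $\limsup\mathcal J_p<c$ and that $z_1$ is sub-Gaussian uniformly in $p$, as holds if $\tau_1$ is bounded away from zero. There are $\varepsilon,A>0$ such that, for large $n$,*
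$$(\mathbb EF)^2\le A\,\mathbb E_{\mathbb Q}F^2$$
*for every polynomial $F\in L^2(\mathbb Q)$ of degree at most $\varepsilon n$ in $X$, with coefficients depending measurably on $(r_1,\dots,r_n)$.*

**Remark 2 (Two further cases)** Suppose that $\int t^{-2}\mathcal T(dt)=\infty$, and add independent $\mathcal N(0,\varepsilon I_p)$ noise to the data. The new squared noise norm stochastically dominates $\varepsilon\chi^2_p$, so Assumption 1 holds with $\mathcal T$ shifted by $\varepsilon$. By Theorem 1(i), Theorem 3(ii) applies for small $\varepsilon$, whatever $\ell_1$ and $c$.

Atoms are not needed for a gain. Take the symmetric model with noise uniform in the ball of radius $\sqrt p$. Then $p(1-\tau_1)/2$ is asymptotically standard exponential. By (2) and Scheffé's lemma, the pair $(b,s)=\big(y_1\theta^{\mathsf T}x_1,\frac{r_1-p+\ell}{2\sqrt\ell}\big)$ converges in total variation to the density $\sqrt\ell\,e^{\sqrt\ell s-\ell/2}\varphi(b)1_{b>s}$, with $\varphi$ the standard Gaussian density. Hence
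$$\mathcal J_p\to\sqrt\ell\int e^{\sqrt\ell s-\ell/2}\,\frac{s^2\varphi(s)^2}{\bar\Phi(s)}\,ds .$$
For small $c$, the critical $\ell$ is of order $c^2$ instead of $\sqrt c$.

## 4. CONCLUDING REMARKS

The best treatment of elliptical noise depends on the radial law at scale $1/p$. A fixed density, however rough, has no structure at that scale, and the Gaussian threshold is then final for two symmetric classes. Atoms and sharp edges do have such structure, and the threshold drops. Exploiting it requires a known scatter matrix and squared norms measured to unit precision.

Some questions remain open. Equality in (1) is not treated. The converses over procedures other than kernels concern two symmetric classes. For singular continuous or $p$-dependent laws, we identify the spectral and low-degree thresholds, but not the information-theoretic one.

## 5. PROOFS

The letter $A$ denotes constants that do not depend on $n$.

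### 5.1. Proof of Theorem 1

Drop the index $1$ and let $\xi=U^{\mathsf T}w$. This vector is centered, has covariance $I$, is uniformly sub-Gaussian, and is asymptotically Gaussian. Distinguishing whether or not $\sqrt{p\tau}\ge2\|m_a\|$ gives
$$\|z\|\le2(\|m_a\|/\sqrt\tau+\|\xi\|).$$
So $\|z\|^4$ is uniformly integrable, as are $\|B_p(r)\|^2$ and $h^2$. Since $r/(p\tau)\to1$, we may replace $zz^{\mathsf T}-I$, up to $o(1)$ in $L^2$, by
$$Y=(m_a/\sqrt\tau+\xi)(m_a/\sqrt\tau+\xi)^{\mathsf T}-I,\qquad\mathbb E[Y\mid\tau]=L/\tau .$$

For (i), take $\phi(t)=\min(1/t,H)$. Then $\mathbb E[\phi(r/p)B_p(r)]\to L\int t^{-1}\phi\,d\mathcal T$. Apply Cauchy–Schwarz along the top eigenvector of $L$, and let $H\to\infty$.

For (ii), by uniform integrability it suffices to prove two facts:

(a) $h$ is within $o_p(1)$ of a function of $r$;

(b) $\mathbb E[(Y-hL)\phi_p(r)]\to0$ for all measurable $|\phi_p|\le1$.

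For (a), fix a finite set of atoms. If $|r-pt|\le\sqrt p$ for one of them, solve (2) for $\mu_a^{\mathsf T}w$ with $\tau=t$ and compute $h$. Otherwise return $p/r$. The result is $h+o_p(1)$, except with probability at most the mass of the omitted atoms plus $o(1)$. Now let the set grow slowly.

For (b), first let $\tau$ be an atom. Then $r$ is a function of $(\tau,\mu_a^{\mathsf T}w)$, and this pair is independent of $a$. Given the pair and $a$, the mean of $Y$ is
$$h\,m_am_a^{\mathsf T}+\frac{1-(\mu_a^{\mathsf T}w)^2/\eta}{p-1}\big(I-m_am_a^{\mathsf T}/\eta\big).$$
Averaging over $a$ settles this case.

Next restrict to the event that $\tau$ is not an atom. Given $(a,\xi)$, $r/p$ is the image of $\tau$ under a map that tends to the identity in $C^1$ on compact subsets of $(0,\infty)$, uniformly for bounded $\xi$. Approximate the density of $\tau$ in $L^1$ by continuous functions. This shows that the laws of $(a,\xi,r/p)$ and $(a,\xi,\tau)$ are $o(1)$ apart in total variation.

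Let $\Psi(a,\xi,\tau)$ be $Y-L/\tau$ with clipped entries. By continuity and the preceding fact, on this event,
$$\mathbb E[\Psi(a,\xi,\tau)\phi_p(r)]=\mathbb E[\Psi(a,\xi,r/p)\phi_p(r)]+o(1)=\mathbb E[\Psi(a,\xi,\tau)\phi_p(p\tau)]+o(1).$$
Uniform integrability removes the clipping at both ends, and the last expectation then vanishes. The value of $\mathcal I$ follows from the Gaussian moments. ∎

### 5.2. Proof of Theorem 2

Condition on all $(a_i,\tau_i,U^{\mathsf T}w_i)$, which fixes the $r_i$, $z_i$ and $f_i$. Arguing along subsequences, we may treat these as deterministic, with convergent empirical law and $\frac1n\sum\|z_i\|^4\le A$.

The component of $\bar x_i$ orthogonal to $U$ is $(p-\|z_i\|^2)^{1/2}g_i/\|g_i\|$, with $g_i$ i.i.d. $\mathcal N(0,I_{p-k_0})$. Replacing it by $g_i$ changes $n^{-1/2}[\bar x_1,\dots,\bar x_n]$ by $o_p(1)$ in operator norm. So we may take
$$\hat C=\begin{pmatrix}\frac1n\sum f_iz_iz_i^{\mathsf T}&W^{\mathsf T}\\W&S\end{pmatrix},\qquad W=\frac1n\sum f_ig_iz_i^{\mathsf T},\qquad S=\frac1n\sum f_ig_ig_i^{\mathsf T}.$$

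*Step 1: the edge of $S$.* Let $G=[g_1,\dots,g_n]$. For closed $\mathcal V\subset\mathbb R^n$, Gordon's min-max inequality [15, 16] gives
$$\mathbb P(G^{\mathsf T}\mathbf e\in\mathcal V\text{ for some unit }\mathbf e)\le2\,\mathbb P(\operatorname{dist}(g',\mathcal V)\le\|g''\|),$$
with $g'\in\mathbb R^n$ and $g''\in\mathbb R^{p-k_0}$ independent standard Gaussian vectors. Take $\omega>\omega_+$ and $\mathcal V=\{v:\frac1n\sum f_iv_i^2\ge\Lambda(\omega)+\varepsilon\}$. We have
$$f_iv_i^2\le\omega(v_i-g_i')^2+\frac{\omega f_i}{\omega-f_i}g_i'^2 .$$
Therefore $\operatorname{dist}(g',\mathcal V)^2\ge n(c+\varepsilon/(2\omega))$, except with exponentially small probability. So for every $\varepsilon>0$, with high probability, $S\preceq(\lambda_++\varepsilon)I$. By a union bound, the same holds after deleting any one or two samples.

Conversely, the spectral measure of $S$ has a limit $\mathcal K$ [17]. For $\lambda$ to the right of its support, define $\omega$ by $1/\omega=c\int(\lambda-x)^{-1}\mathcal K(dx)$. Then $\omega$ lies outside the support of $f$, and $\lambda=\omega(c+\mathbb E\frac f{\omega-f})$ [18]. As $\omega$ increases continuously to infinity with $\lambda$, it exceeds $\bar f$, so $\lambda\ge\lambda_+$. By interlacing, $\lambda_j\ge\lambda_+-o_p(1)$ for each fixed $j$.

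*Step 2: the resolvent.* Fix $\lambda>\lambda_+$ and let $Q=(\lambda-S)^{-1}$. A subscript $-i$ denotes deletion of sample $i$. Put
$$\delta=\tfrac1n\operatorname{tr}Q,\qquad\delta'=\tfrac1n\operatorname{tr}Q^2,\qquad\delta_i=\tfrac1ng_i^{\mathsf T}Q_{-i}g_i .$$
All these resolvents are positive definite and bounded, with bounded inverses. Concentration of Gaussian quadratic forms gives $\delta_i=\delta+o_p(1)$ and $\frac1ng_i^{\mathsf T}Q_{-i}^2g_i=\delta'+o_p(1)$, uniformly in $i$. Also
$$Qg_i=\frac{Q_{-i}g_i}{1-f_i\delta_i}.$$
The denominator is positive, being a ratio of positive determinants. Its inverse is $1+\frac1nf_ig_i^{\mathsf T}Qg_i\le A$. So every limit point $\omega$ of $1/\delta$ exceeds $\bar f$.

Taking traces in $(\lambda-S)Q=I$ and $(\lambda-S)Q^2=Q$ now gives
$$\Lambda(\omega)=\lambda,\qquad\delta'\omega^2(c-\mathbb E\chi_\omega^2)\to1 .$$
The second relation forces $\omega>\omega_+$, so the first determines $\omega$.

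For $l=1,2$, write $W^{\mathsf T}Q^lW=\frac1n\sum_{i,j}T_{ij}z_iz_j^{\mathsf T}$, where $T_{ij}=\frac1nf_if_jg_i^{\mathsf T}Q^lg_j$ and $\|T\|\le A$. Multiplying the $g_i$ by independent signs preserves their law and leaves $Q$ unchanged. Over these signs, the off-diagonal sum has second moment at most $2n^{-2}\|T\|^2\sum\|z_i\|^4\to0$. The diagonal terms give
$$W^{\mathsf T}QW\to\mathbb E[f\chi_\omega zz^{\mathsf T}],\qquad W^{\mathsf T}Q^2W\to\frac{\mathbb E[\chi_\omega^2zz^{\mathsf T}]}{c-\mathbb E\chi_\omega^2}.\tag{7}$$

*Step 3: eigenvalues.* The number of eigenvalues of $\hat C$ above $\lambda$ equals the number of negative eigenvalues of the Schur complement of $\lambda-S$ in $\lambda-\hat C$. By (7), this complement tends to
$$\Lambda(\omega)I-\mathbb E\Big[\Big(f+\frac{f^2}{\omega-f}\Big)zz^{\mathsf T}\Big]=\omega\,(cI-\Gamma(\omega)).\tag{8}$$
The left side is strictly increasing on $(\omega_+,\infty)$ and positive definite for large $\omega$. With Step 1, this proves the eigenvalue statements.

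*Step 4: eigenvectors.* Take $\lambda=\Lambda(\omega_j)$ and $\mathbf b=QW\mathbf v$. By (7) and (8), $\|\mathbf b\|^2\to\sigma^2$ and $(\lambda-\hat C)(\mathbf v,\mathbf b)\to0$. The other eigenvalues stay away from $\lambda$, so $\mathbf e_j=\pm(\mathbf v,\mathbf b)/\sqrt{1+\sigma^2}+o_p(1)$. The rank-one update formula gives
$$\mathbf v^{\mathsf T}z_i+g_i^{\mathsf T}\mathbf b=\frac{\mathbf v^{\mathsf T}z_i+g_i^{\mathsf T}\mathbf b_{-i}}{1-f_i\delta_i},\qquad\mathbf b-\mathbf b_{-i}=\frac{f_i}n(\mathbf v^{\mathsf T}z_i+g_i^{\mathsf T}\mathbf b_{-i})\,Qg_i .$$
Thus $\mathbf b-\mathbf b_{-i}\to0$ uniformly in $i$. The same holds for $\mathbf b_{-i}-\mathbf b_{-i,-l}$, which is independent of $g_i$. Hence $(g_i^{\mathsf T}\mathbf b_{-i},g_l^{\mathsf T}\mathbf b_{-l})$ converges in law to $\mathcal N(0,\sigma^2I_2)$, uniformly in $i\ne l$. Chebyshev's inequality, applied to empirical means of bounded Lipschitz functions, yields (3). ∎

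### 5.3. Proof of Theorem 3

Given the norms, the weights are fixed and the $z_i$ are independent. Since $\mathbb E\|z_1\|^4\le A$, for $\omega>\omega_+$ we have
$$\Gamma(\omega)=\lim\frac1n\sum_i\frac{f_i}{\omega-f_i}B_p(r_i).\tag{9}$$

(i) By Cauchy–Schwarz, $\gamma_1(\omega)\le(c\limsup\mathcal J_p)^{1/2}<c$, so no eigenvalue is isolated. Moreover (8) exceeds $2\varepsilon I$ for some $\varepsilon>0$ independent of $\omega$. Step 3 applied to $\hat C+\varepsilon UU^{\mathsf T}$ then gives $\lambda_j+\varepsilon\|U^{\mathsf T}\mathbf e_j\|^2\le\lambda_++o_p(1)$. Since $\lambda_j\to\lambda_+$, the claim follows.

(ii) The weights are bounded, because $\beta_i\ge-1$ and $\limsup\kappa<1$. Pass to a subsequence on which $\mathbf v_p$, $\mathcal J_p$ and the law of $(a_1,z_1,\beta_1)$ converge, with limits $\mathbf v$, $\mathcal J$ and $(a,z,\beta)$. By uniform integrability,
$$\mathbb E\beta^2=\mathbb E[\beta((\mathbf v^{\mathsf T}z)^2-1)]=\mathcal J.$$
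At $\omega=1$ we have $\chi_\omega=\kappa\beta$, of mean square $c$. Also $\bar f>0$ since $\mathbb E\beta>0$. Thus $\omega_+=1>\max f_i$, and the weights are admissible.

As $\omega\downarrow1$, $\mathbf v^{\mathsf T}\Gamma(\omega)\mathbf v\to\sqrt{c\mathcal J}>c$, while $\Gamma(\omega)\to0$ at infinity. So $\lambda_1$ is isolated. Finally, $\lambda_1\le\lambda_++A\|U^{\mathsf T}\mathbf e_1\|+o_p(1)$ by the block form of $\hat C$.

(iii) By (9) and Theorem 1, $\Gamma(\omega)$ is $L$ times a scalar of modulus less than $\sqrt{c\mathcal I}$. This gives the upper bound on the count.

We next show that $\hat h_1-h_1\to0$. With high probability, $|r_j-p\tau_j|\le(1+\sqrt{\tau_j})\log n$ for all $j$. Given $\tau_1$, every $j\in\mathcal N_1$ then satisfies $|\tau_j-\tau_1|=O(\log n/p)$. There are two cases.

- If $\tau_1$ is not an atom, Lebesgue's differentiation theorem gives $\mathcal T([\tau_1-\varepsilon,\tau_1+\varepsilon])=O(\varepsilon)$ almost surely. So $|\mathcal N_1|=O_p(\log n)$, and $\hat h_1=1/\hat\tau_1$ with high probability.
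- If $\tau_1$ is an atom, $\mathcal N_1$ differs from $\{j:\tau_j=\tau_1\}$ by $o_p(n)$ indices. By (2), $\bar r_1-p\tau_1\to\eta$ and $\hat s_1^2\to4\eta\tau_1$. Substituting in (4) gives $h_1+o_p(1)$.

Let $h$ have the limiting law of $h_1$. Then $\hat\kappa\to\kappa_H=(c/\mathbb E(h^H)^2)^{1/2}$, and $\kappa_H\to\sqrt{c/\mathcal I}<\ell_1$ as $H\to\infty$. Either $h>0$ almost surely, or $h\ge-1/\eta\ge-1/\ell_1$. So for large $H$ the floor $1/H$ in (5) is inactive in the limit.

As in (ii), the weights are admissible and $\omega_+=1$. The limit of $\Gamma$ at $1$ is $\kappa_H\mathbb E[h^Hh]L$, which tends to $\sqrt{c\mathcal I}\,L$ as $H\to\infty$. Each $j$ with $\ell_j^2\mathcal I>c$ therefore gives an isolated eigenvalue. ∎

### 5.4. Proof of Theorem 4

Part (i) follows from Theorem 3(iii) and (3), since $1+\chi>0$.

Part (ii) rests on an inequality valid for all overlaps $\rho\in(-1,1)$. Put
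$$R(\rho)=-\tfrac12\log(1-\rho^2),\qquad F_\rho(s)=\log\frac{e^{s\rho/(1+\rho)}+e^{-s\rho/(1-\rho)}}2 .$$

**Lemma 1** *For $\lambda\ge0$ and $g_0\sim\mathcal N(0,1)$,*
$$R(\rho)+\mathbb EF_\rho\big((\sqrt\lambda+g_0)^2\big)\le(2+4\lambda+\lambda^2)R(\rho).$$

*Proof.* By symmetry take $\rho\ge0$, and call the expectation $\Theta(\lambda)$. Jensen's inequality gives
$$\Theta(0)\le\log\frac12\Big(\sqrt{\tfrac{1+\rho}{1-\rho}}+\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)=R(\rho).$$
The noncentral chi-square identity gives $\Theta'(\lambda)=\mathbb EF_\rho'(\chi^2_3(\lambda))$, where $\chi_3^2(\lambda)$ has mean $3+\lambda$. The function
$$F'_\rho(s)=\frac\rho{1-\rho^2}\Big(\tanh\frac{s\rho}{1-\rho^2}-\rho\Big)$$
is concave on $s\ge0$. Hence $\Theta'(\lambda)\le F_\rho'(3+\lambda)$.

For $s\ge3$ we have $\cosh\frac{s\rho}{1-\rho^2}\ge\frac1{1-\rho^2}$, so $F_\rho''(s)\le\rho^2$.

We claim that $F_\rho'(3)\le2\rho^2$, that is, $\tanh\frac{3\rho}{1-\rho^2}\le x$ with $x=3\rho-2\rho^3$. This is clear if $x\ge1$, which by concavity covers $\rho^2\ge1/6$. Otherwise $x\ge8\rho/3$, and
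$$\operatorname{artanh}x\ge x+\frac{x^3}3\ge3\rho+\Big(\frac{512}{81}-2\Big)\rho^3\ge3\rho+\frac{18}5\rho^3\ge\frac{3\rho}{1-\rho^2}.$$

Thus $\Theta'(\lambda)\le(2+\lambda)\rho^2\le(4+2\lambda)R(\rho)$. Integrating in $\lambda$ concludes. ∎

*Step 1: a comparison model.* Let $q$ be the density of the absolutely continuous part of $\mathcal T$. Set $q_0=q\,1_{\{q\le M\}}1_{[1/M,M]}$ and $\mathcal T'=\mathcal T-q_0\,dt$. Choose $M$, and then $J$, so that
$$\ell^2\int t^{-2}\mathcal T(dt)+\int(2+4\ell/t)\,\mathcal T'(dt)<J<c.\tag{10}$$
Give a sample type 0 or 1 according as $\tau_i$ is drawn from $q_0$ or from $\mathcal T'$.

In the comparison model, type 1 samples are unchanged, and type 0 samples have noise $\mathcal N(0,t_iI_p)$ with $t_i$ drawn from $q_0$. This replaces $q_0$ by its multiplicative convolution $q_p$ with the law of $\chi_p^2/p$. The likelihood ratio of the true model to the comparison model is $\prod_{\text{type }0}(q_0/q_p)(\tau_i)$.

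We have $q_p\to q_0$ in $L^1$. Cut $[1/M,M]$ into intervals $\Delta$ of length at most $p^{-1/2}$, using $O(\sqrt p)$ of them. On each, $q_p\ge A^{-1}\sqrt p\int_\Delta q_0$, and so $\int q_0^2/q_p\le A$. By uniform integrability, $\int q_0\log^+(q_0/q_p)\to0$. Under the true model the likelihood ratio is therefore at most $e^{o_p(n)}$.

Fix $\varepsilon>0$. It now suffices to show that $\{|\hat y^{\mathsf T}y|\ge\varepsilon n\}\cap\mathcal E$ has exponentially small probability in the comparison model, for some event $\mathcal E$ of probability $1-o(1)$ in the true model.

*Step 2: side information.* Reveal the types, the $t_i$ of type 0 samples, and $r_i$ and $\zeta_i=y_i\theta^{\mathsf T}\bar x_i$ for type 1 samples. These variables are independent of $(\theta,y)$. Given them and $(\theta,y)$, the data are independent, with two kinds of laws:

- for type 0, $x_i/\sqrt{t_i}\sim\mathcal N(y_i\sqrt{\ell/t_i}\,\theta,I_p)$;
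- for type 1, $\bar x_i$ is uniform on the slice $\{\theta^{\mathsf T}\bar x=y_i\zeta_i\}$ of the sphere.

Put $s_i=(1-4/p)\zeta_i^2$. We have $\max s_i=o_p(p)$. The measure $\frac1n\sum_{\text{type }1}\delta_{s_i}$ converges, with its first moment, to the mixture over $\mathcal T'(dt)$ of the laws of $(\sqrt{\ell/t}+g_0)^2$. Let $\mathcal E$ be an event of probability $1-o(1)$ on which these statements hold with deterministic $o(1)$ errors. It has the same probability in both models.

The function $F_\rho(s)$ extends continuously to $[-1,1]\times(0,\infty)$ and lies in $[-\log2,s/2]$. Its empirical means therefore converge uniformly in $\rho$ on $\mathcal E$. Apply Lemma 1 to type 1. For type 0, use $\log\cosh x\le x^2/2$ and Hoeffding's inequality for the bounded variables $t_i^{-2}$. By (10), on $\mathcal E$ and outside an exponentially unlikely event,
$$\sum_{\text{type }0}\log\cosh\frac{\ell\rho}{t_i}+\sum_{\text{type }1}\big(R(\rho)+F_\rho(s_i)\big)\le nJR(\rho)+o(n)\tag{11}$$
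uniformly in $\rho$. Also by (10), the number $n_1$ of type 1 samples is less than $p-3$. Fix side information with these properties.

*Step 3: the second moment.* Use the standard Gaussian law as reference for type 0, and the uniform law on the sphere for type 1. Temporarily perturb each $\zeta_i$ by an unrevealed uniform variable on $[-\varsigma,\varsigma]$, so that the data have a likelihood ratio $\mathcal L_{\theta,y}$.

Let $(\theta',y')$ be an independent copy of $(\theta,y)$, and put $\rho=\theta^{\mathsf T}\theta'$ and $\epsilon_i=y_iy_i'$. As $\varsigma\to0$, the reference expectation of $\mathcal L_{\theta,y}\mathcal L_{\theta',y'}$ tends to $\prod_iM_i$. For type 0, $M_i=e^{\epsilon_i\rho\ell/t_i}$. For type 1, $M_i$ is the joint density of $(\theta^{\mathsf T}\bar x,\theta'^{\mathsf T}\bar x)$ divided by the product of its marginals, evaluated at $(y_i\zeta_i,y_i'\zeta_i)$:
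$$M_i=\frac{1+o(1)}{\sqrt{1-\rho^2}}\cdot\frac{\big(1-\frac{2\zeta_i^2}{p(1+\epsilon_i\rho)}\big)_+^{(p-4)/2}}{(1-\zeta_i^2/p)^{p-3}}\le\exp\Big(R(\rho)+\frac{s_i\epsilon_i\rho}{1+\epsilon_i\rho}+o(1)(1+s_i)\Big).\tag{12}$$

Let $\nu\ge1$ be an integer and $\hat y\in[-1,1]^n$. Then $\mathbb E(\hat y^{\mathsf T}y)^{2\nu}$ is the reference expectation of $\langle\hat y^{\otimes2\nu},\mathbb E_{\theta,y}[y^{\otimes2\nu}\mathcal L_{\theta,y}]\rangle$. Cauchy–Schwarz, followed by $\varsigma\to0$, gives
$$\Big(\mathbb E\big(\tfrac1n\hat y^{\mathsf T}y\big)^{2\nu}\Big)^2\le\mathbb E\Big[\Big(\frac1n\sum_i\epsilon_i\Big)^{2\nu}\prod_iM_i\Big].\tag{13}$$

The limit is justified as follows. On the right, at fixed $n$, the integrand is dominated by a multiple of $e^{n_1R(\rho)}$, while $\rho$ has density at most $\sqrt p\,e^{-(p-3)R(\rho)}$. On the left, the limit holds for continuous $\hat y$. Such functions are dense in $L^1$ of the law of the unperturbed data, so (13) holds for all measurable $\hat y$.

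*Step 4: conclusion.* Insert (12) into (13) and condition on $\rho$. The product tilts the law of the $\epsilon_i$, with a normalizing constant at most $e^{nJR(\rho)+o(n)}$ by (11).

Under the tilted law the $\epsilon_i$ remain independent, with means $\tanh(\ell\rho/t_i)$ or $\tanh\frac{s_i\rho}{1-\rho^2}$. Their average has mean at most $A|\rho|$ in modulus: use $|\tanh x|\le|x|$ for $|\rho|\le1/2$, and the trivial bound otherwise. By Hoeffding's inequality, its $L^{2\nu}$ norm is at most $A(|\rho|+\sqrt{\nu/n})$.

Since $J<c$ and $R(\rho)\ge\rho^2/2$, the right side of (13) is at most
$$e^{o(n)}\sup_\rho A^{2\nu}\big(|\rho|+\sqrt{\nu/n}\big)^{2\nu}e^{-n(c-J)\rho^2/4}\le e^{o(n)}(A'\nu/n)^\nu ,$$
with $A'$ independent of $\nu$. By Markov's inequality,
$$\mathbb P(|\hat y^{\mathsf T}y|\ge\varepsilon n)\le e^{o(n)}\Big(\frac{A'\nu}{n\varepsilon^4}\Big)^{\nu/2}.$$
This is exponentially small for $\nu=\lfloor n\varepsilon^4/(2A')\rfloor$, as Step 1 requires. ∎

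### 5.5. Proof of Theorem 5

Let $P_j$ be the Gegenbauer polynomials of $\mathcal S^{p-1}$, with $P_j(1)=1$. Let $N_j$ be the dimension of the spherical harmonics of degree $j$. Expand $F$ in products of harmonics, conditionally on the norms. The Funk–Hecke and addition formulas give
$$\frac{(\mathbb EF)^2}{\mathbb E_{\mathbb Q}F^2}\le\sum_{j_1+\dots+j_n\le\varepsilon n}\mathbb E\prod_ib_{j_i}P_{j_i}(\rho),\qquad b_j=N_j\,\mathbb E\Big[\mathbb E\big[P_j(z_1/\sqrt p)\mid r_1\big]^2\Big],$$
with $\rho=\theta^{\mathsf T}\theta'$. Here $b_0=1$, $b_j=0$ for odd $j$, and $b_2=\frac{p+2}{2(p-1)}\mathcal J_p$.

For $1\le j\le p$ we have $N_j\le(2ep/j)^j$. Laplace's integral formula gives $|P_j(t)|\le(|t|+\sqrt{j/(p-1)})^j$. Since $z_1$ is sub-Gaussian, $b_j\le A^j$.

The recurrence $(2j+p-2)tP_j=(j+p-2)P_{j+1}+jP_{j-1}$ shows that $t^j$ is a nonnegative combination of the $P_l$. The coefficient of $P_j$ is at least $2^{-j}$, and equals $1-1/p$ for $j=2$. Products of the $P_l(\theta^{\mathsf T}\theta')$ are positive semidefinite kernels, so they have nonnegative mean. We may thus replace $P_j(\rho)$ by $\rho^j$ divided by this coefficient.

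Choose $\limsup\mathcal J_p<J_0<J<c$. The sum is then at most $\sum_{2\nu\le\varepsilon n}\alpha_\nu\mathbb E\rho^{2\nu}$, where $\alpha_\nu$ is the coefficient of $t^{2\nu}$ in
$$\Big(1+\frac{J_0}2t^2+\sum_{j\ge4}(2At)^j\Big)^n .$$
This series is at most $e^{nJt^2/2}$ on some interval $[0,t_0]$. For $\varepsilon<Jt_0^2$, evaluating it at $t^2=2\nu/(nJ)$ gives $\alpha_\nu\le(enJ/(2\nu))^\nu$. Also $\mathbb E\rho^{2\nu}\le(2\nu-1)!!\,p^{-\nu}\le\sqrt2\,(2\nu/(ep))^\nu$. The sum is therefore at most $1+\sqrt2\sum_{\nu\ge1}(nJ/p)^\nu$, which is bounded. ∎
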